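\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\QIFone}{\mathrm{QIF1}}
\newcommand{\QIFtwo}{\mathrm{QIF2}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\tp}{^{\mathsf{T}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Dynamic Leakage of Recursive Programs {\it \\ \large Time Bounds and Calculation by Fast Matrix Multiplication}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Dynamic Leakage of Recursive Programs}
\institute{}
\maketitle

\begin{abstract}
Dynamic leakage measures what one observed output reveals about the secret input of a program. Chu, Hashimoto and Seki proposed two such measures, QIF1 and QIF2, and placed their computation in EXPSPACE for probabilistic recursive Boolean programs. For a program $P$ with $N$ variables per procedure, the standard equations for the output probabilities, which determine QIF2, can have about $4^N$ terms.

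We show that these equations can be solved approximately without writing them down. If $P$ terminates almost surely, a randomized algorithm computes all output probabilities within $2^{-j}$ in time $2^{1.686N}\poly(|P|,j,\log T)$, where $T$ is a number of steps that a run exceeds with probability at most $2^{-j-2}$. The exponent is $(1+\omega)/2+\eps$ for the matrix multiplication exponent $\omega$. A deterministic variant shows that the problem is EXPTIME-complete when $T$ is at most doubly exponential, and in particular when every run terminates. Under standard clique hypotheses, the exponent cannot be below $2\omega/3$, and computing QIF2 within one bit for arbitrarily rare outputs needs exponent at least $2$.

\keywords{Quantitative information flow \and Dynamic leakage \and Recursive Markov chain \and Matrix multiplication.}
\end{abstract}

\section{Introduction}
Most useful programs violate non-interference, since their outputs say something about their secrets. Quantitative information flow asks how much. Its classical measures average over all runs, whereas \emph{dynamic leakage} concerns the output that was actually observed. Chu, Hashimoto and Seki \cite{CHS19} defined two measures of dynamic leakage, QIF1 and QIF2, and studied the problems CompQIF1 and CompQIF2 of computing them. For their most general class, probabilistic recursive Boolean programs, both problems are EXPTIME-hard and in EXPSPACE \cite[Proposition 3 and Theorem 5]{CHS19}.

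\begin{example}\label{ex}
Let $\pi$ be the following procedure, with input $X$ and output $Y$:
\[
Y\gets\neg X\quad {}_{1/2}[\,]_{1/2}\quad \bigl(\pi(X;Y);\ \pi(Y;Y)\bigr).
\]
Its calls form a critical branching process. It terminates almost surely, and it runs for more than $t$ steps with probability $\Theta(t^{-1/2})$. The probability $q$ of $Y\ne X$ satisfies $q=\frac12+q(1-q)$, so $q=1/\sqrt2$.
\end{example}
To obtain $j$ bits of $q$ by unrolling the program, one has to follow runs of length $T=2^{\Theta(j)}$. A good algorithm should therefore depend only on $\log T$. Newton's method achieves this, but it solves large linear systems. With $N$ variables per procedure, they can have about $2^{1.5N}$ unknowns and $4^N$ nonzero coefficients.

This paper makes three contributions.
\begin{itemize}
\item For almost surely terminating recursive programs, CompQIF2 is solvable in randomized time $2^{1.686N}\poly(|P|,j,\log T)$, where a run exceeds $T$ steps with probability at most $2^{-j-2}$ (Theorem \ref{th:main}). The algorithm need not know $T$.
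\item CompQIF2 is EXPTIME-complete when $T$ is at most doubly exponential. This covers every program whose runs all terminate. We also record that CompQIF1 is EXPTIME-complete with no restriction (Theorem \ref{th:exp}).
\item We give lower bounds on the exponent under clique hypotheses (Proposition \ref{pp:lower}).
\end{itemize}
For programs with $T$ beyond doubly exponential, we do not improve the complexity class of CompQIF2.
\medskip\par\noindent
{\bf Related work}
The \emph{complexity of information flow} in deterministic recursive programs was analyzed by Chadha and Ummels \cite{CU12}. The EXPSPACE bound of \cite{CHS19} rests on the reduction by Etessami and Yannakakis \cite{EY09} from recursive Markov chains to the existential theory of the reals. That theory was recently placed in the counting hierarchy \cite{Me26,OA26}, which lowers the bound to exponential time with an oracle from that hierarchy. Without a termination assumption, approximation for recursive Markov chains is PosSLP-hard \cite{EY09}.

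\emph{Newton's method} for such chains was introduced in \cite{EY09} and analyzed in \cite{EKL10,SEY15}. The general bounds of \cite{SEY15} depend on the least positive coordinate of the solution and on the nesting depth of the equations. We use the error-halving argument of these papers. Our choice between forward and backward equations comes from the \emph{reachability algorithm} of Alur et al.\ \cite{ABE05}, which takes $4^N\poly(|P|)$ time in our setting. That bound is an instance of the cubic bottleneck of pushdown reachability, for which no polynomial saving is known; see \cite{Ch08} for a logarithmic one. We know of no earlier algorithm for the probabilities that has an exponent below $2$ and depends polylogarithmically on $T$.

The \emph{linear solvers} of Cohen et al.\ \cite{CKP17} and Ahmadinejad et al.\ \cite{AJSS19} take time almost linear in the number of nonzero coefficients, which is too much here. Jambulapati et al.\ \cite{JLM23} recover a symmetric Laplacian from matrix--vector products in time quadratic in the dimension, which is also too much. We borrow recursive preconditioning and the reduction of the condition number from \cite{CKP17}, and the scaling scheme from \cite{AJSS19}. The new step is to compress nonnegative resolvents that are known only through products, in time almost linear in the dimension (Lemmas \ref{lm:compress} and \ref{lm:chain}). It combines row and column sampling \cite{DKM06,CGL20} with the sketches of Cormode and Muthukrishnan \cite{CM05a,CM05b}.
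\medskip\par\noindent
{\bf Structure of the paper:}
Section 2 recalls the two measures. Section 3 proves the complexity results, apart from one proposition on linear equations, which is proved in Section 4. Section 5 concludes.

\section{Notions for Dynamic Leakage}
Let $p(s)$ be the prior probability of a secret input $s$, and let $p(o)$ be the probability of an output $o$. Let $\pre_P(o)$ be the set of inputs from which $P$ can produce $o$. The measures of \cite{CHS19} are
\[
\QIFone(o)=-\log\sum_{s\in\pre_P(o)}p(s),\qquad \QIFtwo(o)=-\log p(o),
\]
with logarithms to base $2$. If there are at most $2^N$ outputs, those with $p(o)<\delta2^{-N}$ have total probability less than $\delta$. So, with probability at least $1-\delta$, the output of a run satisfies
\begin{equation}\label{eq:typical}
\QIFtwo(o)\le N+\log(1/\delta).
\end{equation}

\section{Complexity Results}
\subsection{Program model}
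We use the language of \cite{CHS19}. Variables are Boolean, $e$ is a Boolean expression, $r\in[0,1]$ is rational, and the commands are
\begin{align*}
c::={}&\mbox{skip}\mid X\gets e\mid \mbox{if }e\mbox{ then }c\mbox{ else }c\mbox{ end}\mid c\ {}_r[\,]_{1-r}\ c\\
&\mid \mbox{while }e\mbox{ do }c\mbox{ end}\mid \pi(\vec e;\vec X)\mid c;c .
\end{align*}
The fourth command takes its left branch with probability $r$. A procedure has disjoint lists of input, output and local variables, and the last two are initially false. A call $\pi(\vec e;\vec X)$ passes the values of $\vec e$ and stores the outputs of $\pi$ in the distinct variables $\vec X$. Calls may be recursive. The inputs of the main procedure are secret, and its outputs are observed.

Let $|P|$ be the bit length of $P$, and let $N$ be the largest number of variables in a procedure. The \emph{width} of a procedure is the smaller of its numbers of input and output variables. Let $\theta$ be the largest width of a procedure that occurs in a call, or $0$ if there is no call. Then $\theta\le N/2$.

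A procedure has two kinds of \emph{states}. An ordinary state is a control point with a valuation $\sigma$. From an ordinary state at a call $c=\pi'(\vec e;\vec X)$, a run moves to the \emph{call state} $(c,\sigma^-,u)$, where $u$ is the value of $\vec e$ and $\sigma^-$ is $\sigma$ without $\vec X$. Only triples that arise in this way are states. When $\pi'$ returns $z$, the run moves to the next control point with valuation $\sigma^-[\vec X\gets z]$. States at the end of the body are \emph{final} and have no move. Initial states are not final. A \emph{step} is one move of any activation.

\subsection{Assumption and overview}
Given $P$ and $o$, CompQIF1 asks for $\sum_{s\in\pre_P(o)}p(s)$. Given also $j$ in unary, CompQIF2 asks for $p(o)$ within $2^{-j}$, as required in \cite{CHS19} for probabilistic recursive programs. We assume the following.
\begin{enumerate}
\item[(A1)] The priors are fractions with a common denominator, each computable in time $\poly(|P|)$.
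\item[(A2)] For CompQIF2, the program terminates with probability $1$. We write $T$ for the least integer $T\ge2$ such that a run, with its input drawn from the prior, exceeds $T$ steps with probability at most $2^{-j-2}$.
\item[(A3)] Time is measured on a random access machine with logarithmic cost.
\end{enumerate}
If the expected number $\bar T$ of steps is finite, Markov's inequality gives $\log T\le j+\log\bar T+O(1)$. In Example \ref{ex}, $\bar T$ is infinite but $\log T=O(j)$. We write $\omega<2.3714$ for the exponent of matrix multiplication \cite{ADV25}. Table \ref{tbl} summarizes the results.

\begin{table}[h]
\caption{Probabilistic recursive programs. Exponent $c$ means randomized time $2^{cN}\poly(|P|,j,\log T)$.}\label{tbl}
\centering
\begin{tabular}{|l|c|c|}
\hline
 & \cite{CHS19} & this paper\\ \hline
CompQIF1 & EXPSPACE & EXPTIME-complete\\ \hline
CompQIF2, $T\le2^{2^{\poly}}$ & EXPSPACE & EXPTIME-complete\\ \hline
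CompQIF2, exponent & --- & at most $(1+\omega)/2+\eps$\\
 & & at least $2\omega/3$ under (H1)\\ \hline
QIF2 within one bit, exponent & --- & at least $2$ under (H2)\\ \hline
\end{tabular}
\end{table}

\subsection{Lower bounds}
We use weak forms of the clique hypotheses that were applied to parsing in \cite{ABV15} and to hidden Markov models in \cite{BT17}. They concern randomized algorithms that, for every fixed $k$, handle graphs with $m$ vertices in time $O(m^{ck+c'})$, where $c$ and $c'$ do not depend on $k$.
\begin{enumerate}
\item[(H1)] Detecting a $k$-clique requires $c\ge\omega/3$.
\item[(H2)] Finding the least weight of a $k$-clique, for nonnegative integer edge weights at most $m^{O(k)}$, requires $c\ge1$.
\end{enumerate}

\begin{proposition}\label{pp:lower}
Under (H1), neither CompQIF1 nor CompQIF2 is solvable in time $2^{cN}\poly(|P|,j,\log T)$ with $c<2\omega/3$. Under (H2), $\QIFtwo(o)$ cannot be computed within one bit, for every $o$ with $p(o)>0$, in time $2^{cN}\poly(|P|,\log T)$ with $c<2$. Both claims hold for uniform priors, and even if $T$ bounds the length of every run.
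\end{proposition}
(Proof) By padding, it suffices to treat $4k$-cliques and $m=2^\ell$. A \emph{block} is a list of $k\ell$ variables, read as $k$ vertices. For blocks $U,V$, let $cl(U,V)$ be an expression saying that their $2k$ vertices are distinct and pairwise adjacent. It needs $O(k^2m^2\ell)$ symbols. Consider the following program, in which $S,U,V$ are blocks.
\begin{quote}
$g$: in $U$; out $V,F$; \ fill $V$ with fair bits; $F\gets cl(U,V)$\\[2pt]
$f$: in $U$; out $V,F$; local $G$; \ $g(U;V,F)$;\\
\hspace*{1.5em}$g(U;U,G)$; $F\gets F\wedge G\wedge cl(U,V)$;\\
\hspace*{1.5em}$g(U;U,G)$; $F\gets F\wedge G\wedge cl(U,V)$; $V\gets U$\\[2pt]
main: in $S$; out $O$; local $V$; \ $f(S;V,O)$; $O\gets O\wedge cl(S,V)$
\end{quote}
Number the secret block $1$, and the blocks drawn by $g$ as $2,3,4$. Then $g$ tests the pairs $12,13,34$, $f$ tests $23,24$, and main tests $14$. Hence $p(\top)$ is $m^{-4k}$ times the number of ordered $4k$-cliques. Either problem, with $j=4k\ell+2$, detects whether this is zero. Since $N=2k\ell+O(1)$, exponent $c$ gives time $O(m^{(c/2)4k+O(1)})$. This proves the first claim.

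For the second, make the graph complete by adding edges of large weight, and multiply all weights by $M=4k\ell+3$. Let $h_0$ return a fair bit, and let $h_{i+1}$ return the conjunction of two calls of $h_i$. Then $h_i$ returns $\top$ with probability $2^{-2^i}$. For each pair among the $4k$ vertex positions, choose one place where both are in scope. There, call $h_i$ whenever digit $i$ of the weight of that pair is $1$, and conjoin the result with the output flag. We still have $N=2k\ell+O(1)$, and $\log T=O(k\ell)$. If $w$ is the least original weight of a clique, then $Mw\le\QIFtwo(\top)\le Mw+4k\ell$. An estimate within one bit determines $w$.\qed

\subsection{Recursive programs}
Inequalities between vectors or matrices are entrywise, and $\one$ is an all-ones vector or matrix. For a problem of dimension $n$, the parameter $\beta$ bounds $\log n$ and the bit lengths of the given numbers. To \emph{compute} a vector means to do so with additive error and failure probability at most $2^{-\beta}$. The notation $O^*(\cdot)$ hides a polynomial in $\beta$, which may depend on a fixed $\eps>0$.

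Let $\tau\ge n$. A nonnegative $n\times n$ matrix is \emph{$\tau$-fast} if it is given as $\sum_{i=1}^k c_iB_i$ with $k=O^*(1)$, where the $c_i$ are positive rationals and the $B_i$ are 0/1 matrices such that exact products of $B_i$ and $B_i\tp$ with integer vectors take time $O^*(\tau)$. Such a matrix may have far more than $\tau$ nonzero entries.

\begin{proposition}\label{pp:linear}
Let $J$ be $\tau$-fast with $\|\sum_{i\ge0}J^i\|_\infty\le\kappa\le2^\beta$. For every fixed $\eps>0$ and any given $b$, the vector $(I-J)^{-1}b$ can be computed in time $O^*(\tau n^\eps)$.
\end{proposition}
(The proof is given in Section 4.)

\subsubsection{Equations}
We consider the procedures that occur in calls, and a top-level copy $\pi_0$ of the main procedure. For each such $\pi$, let $q_\pi$ be a matrix of unknowns indexed by inputs and outputs. Let $E_\pi$ be the 0/1 matrix that sends an input to its initial state, and let $X_\pi$ be the 0/1 matrix that sends a final state to its output. The copy $\pi_0$ has a single input, and the one row of $E_{\pi_0}$ is the prior on the initial states. Let $A_\pi(q)$ be the transition matrix on the states of $\pi$, in which the move from a call state $(c,\sigma^-,u)$ on return of $z$ from $\pi'$ has weight $q_{\pi'}(u,z)$.

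Fix an integer $t\ge2$ and put $\rho=1-1/t$. For $\pi_0$, and for procedures with no more input than output variables, we take the first pair of equations below. For the other procedures we take the second.
\begin{align}
F_\pi&=E_\pi+\rho F_\pi A_\pi(q), & q_\pi&=F_\pi X_\pi,\label{eq:fwd}\\
H_\pi&=X_\pi+\rho A_\pi(q)H_\pi, & q_\pi&=E_\pi H_\pi.\label{eq:bwd}
\end{align}
Each $F_\pi$ has at most $2^\theta$ rows and each $H_\pi$ at most $2^\theta$ columns. We obtain a quadratic system $x=\Phi(x)$ with nonnegative coefficients and $n\le2^{N+\theta}\poly(|P|)$ unknowns. Let $J(y)$ be the Jacobian matrix of $\Phi$ at $y$. We take $\beta\ge|P|+\log t$.

\begin{lemma}\label{lm:eq}
\begin{enumerate}
\item[(i)] In the least nonnegative solution $x^*$, the entry $q^*_{\pi_0}(o)$ is the sum, over all terminating runs with output $o$, of the probability of the run times $\rho^{\mathrm{steps}}$.
\item[(ii)] For $\delta=1/(2nt^2)$, the system $x=\Phi(x)+\delta\one$ has a solution with entries in $[0,2t]$.
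\item[(iii)] Let $\tau=n2^{(\omega-2+\eps)\theta}$, where $n$ is rounded up to at least $2^{N+\theta}$. For a nonnegative vector $y$ of binary fixed-point numbers, $J(y)$ is $\tau$-fast, and $\Phi(y)$ is computable in time $O^*(\tau)$.
\end{enumerate}
\end{lemma}
(Proof) (i) Eliminating $F_\pi$ or $H_\pi$ gives $q_\pi=E_\pi\sum_i(\rho A_\pi(q))^iX_\pi$. By induction, the $d$-th iterate of this map from $0$ is the stated sum over runs with at most $d$ nested activations. Let $d\to\infty$.

(ii) Iterate $\Phi+\delta\one$ from $0$. The iterates increase. We claim that the row sums of all $q_\pi$ stay at most $1$. If this holds for one iterate, then $A_\pi(q)$ is substochastic, so $G=(I-\rho A_\pi(q))^{-1}$ is nonnegative with row sums at most $t$. Final states have no move, so the entries of $GX_\pi\one$ are at most $1$, and at most $\rho$ at initial states. Since the iterate is below its successor,
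\[
F_\pi\le(E_\pi+\delta\one)G,\qquad H_\pi\le G(X_\pi+\delta\one).
\]
The row sums of the next $q_\pi$ are therefore at most $\rho+2n\delta$ in case \eqref{eq:fwd}, and at most $\rho+nt\delta+n\delta$ in case \eqref{eq:bwd}. Both are at most $1$. The same inequalities bound all entries by $2t$, so the iterates converge to a solution.

(iii) Let $A^c(q)$ be the part of $A_\pi(q)$ that leaves the call states of a call $c$. Suppose the called procedure has $d$ output variables and width $b$, so that $b\le\min(d,\theta)$. Then $A^c(q)$ consists of at most $2^{N-d}$ blocks, one for each $\sigma^-$, with disjoint rows and columns. A block has $2^d$ columns. It has at most $2^b$ rows, because $u$ is an input of the called procedure and is determined by the $d$ variables missing from $\sigma^-$. The entries of a block are distinct unknowns.

Expand $y$ into binary digits, and separate the commands and their branches. This writes $J(y)$ as a positive combination of $O^*(1)$ matrices with 0/1 entries. Those from linear terms have $O(n)$ nonzero entries. The others represent maps $\Delta F\mapsto\Delta F\,A^c(q)$ and $\Delta q\mapsto F A^c(\Delta q)$ with 0/1 matrices $q$ and $F$, or their mirror images for \eqref{eq:bwd}. Applying such a map or its transpose takes, for each block, one matrix product with dimensions at most $2^\theta,2^b,2^d$ in some order. Cut it into $2^{\theta+d-2b}$ square products of order $2^b$. The total time is
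\[
O^*\bigl(2^{N-d}\,2^{\theta+d-2b}\,2^{(\omega+\eps)b}\bigr)=O^*(\tau).
\]
Products of the same shape evaluate $\Phi(y)$.\qed
\medskip

The halving step in the next proof is that of \cite{EKL10,SEY15}.

\begin{lemma}\label{lm:newton}
Let $\Phi$ be a quadratic map with nonnegative coefficients and Jacobian $J$. Suppose that $x=\Phi(x)+\delta\one$ has a solution with entries in $[0,\kappa\delta]$, where $0<\delta\le1$ and $\kappa\le2^\beta$. Let $x^*$ be the least nonnegative fixed point of $\Phi$. Then $\|\sum_iJ(y)^i\|_\infty\le\kappa$ for $0\le y\le x^*$, and $O(\beta)$ Newton steps with $O(\beta)$ bits of precision give $y$ with $0\le x^*-y\le2^{-\beta}\one$.
\end{lemma}
(Proof) Let $\bar x$ be the given solution and $J^*=J(x^*)$. Then $\bar x\ge x^*$, and nonnegativity of the coefficients gives $\bar x-x^*\ge J^*(\bar x-x^*)+\delta\one$. So $v=\sum_i(J^*)^i\one$ satisfies $\one\le v\le\kappa\one$ and $J^*v\le v$. The first claim follows from $0\le J(y)\le J^*$.

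For $0\le y\le x^*$, put $y^+=y+(I-J(y))^{-1}(\Phi(y)-y)$. Since $\Phi$ is quadratic, $x^*-\Phi(y)=\frac12(J^*+J(y))(x^*-y)$. Hence
\[
x^*-y^+=\tfrac12(I-J(y))^{-1}(J^*-J(y))(x^*-y)\ge0 .
\]
If $x^*-y\le\lambda v$, then $(J^*-J(y))v\le(I-J(y))v$ gives $x^*-y^+\le\lambda v/2$. Take as the next iterate an approximation of $y^+$ from below within $\xi$, with negative entries replaced by $0$. It lies between $0$ and $x^*$, and its error is at most $(\lambda/2+\xi)v$. Starting from $0$, the error after $i$ steps is at most $(2^{-i}\kappa+2\xi)\kappa$ in each entry.\qed

\subsubsection{Results}

\begin{theorem}\label{th:main}
For every fixed $\eps>0$, there is a randomized algorithm with the following property. Given $j$ and an almost surely terminating probabilistic recursive program $P$, it computes, with probability at least $1-2^{-j}$, numbers $\tilde p(o)\le p(o)$ for all $o$ with $\sum_o(p(o)-\tilde p(o))\le2^{-j}$, in time
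\[
2^{N+(\omega-1)\theta+\eps N}\,\poly(|P|,j,\log T).
\]
In particular, CompQIF2 is solvable for such programs in randomized time $2^{1.686N}\poly(|P|,j,\log T)$.
\end{theorem}
(Proof) For $i=1,2,\ldots$, put $t=2^i$ and compute a lower approximation $\tilde p$ of $q^*_{\pi_0}$ with total error at most $2^{-j-1}$ and failure probability at most $2^{-j-i}$. By Lemma \ref{lm:eq}(ii), we may use Lemma \ref{lm:newton} with $\kappa=4nt^3$. By Lemma \ref{lm:eq}(iii) and Proposition \ref{pp:linear}, each Newton step takes time $O^*(\tau n^\eps)$, with $\beta=\poly(|P|,j,i)$.

Stop when $\sum_o\tilde p(o)\ge1-2^{-j}$. The answer is then correct, because $\tilde p\le q^*_{\pi_0}\le p$ by Lemma \ref{lm:eq}(i). Once $t\ge2^{j+2}T$, we have
\[
\sum_oq^*_{\pi_0}(o)\ge\rho^T(1-2^{-j-2})\ge1-2^{-j-1},
\]
so the algorithm stops. Rescaling $\eps$ gives the time bound. The last claim follows from $\theta\le N/2$ and $(1+\omega)/2<1.686$.\qed

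\begin{theorem}\label{th:exp}
CompQIF2 is solvable deterministically in time $2^{O(N)}\poly(|P|,j,\log T)$ for almost surely terminating probabilistic recursive programs. It is EXPTIME-complete for programs whose runs all terminate, and more generally under the promise $T\le2^{2^{r(|P|+j)}}$ for any sufficiently large fixed polynomial $r$. CompQIF1 is EXPTIME-complete for all probabilistic recursive programs.
\end{theorem}
(Proof) In the preceding proof, perform the Newton steps by exact Gaussian elimination. This gives the time bound.

Suppose that all runs terminate, and let $V\le2^N\poly(|P|)$ be the total number of states. No activation visits a state twice, and no two nested activations have the same procedure and input. Otherwise the segment between the two could be repeated forever. So a run has at most $V^{V+1}$ steps, and $\log T\le2^N\poly(|P|)$.

For CompQIF1, include the main procedure among the called ones. An input $s$ can produce $o$ exactly when the corresponding entry of $x^*$ is positive. The positive entries are found by iterating the equations $n$ times over the Boolean semiring, which is the standard reachability analysis \cite{ABE05}. We then add the priors.

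Hardness is as in \cite{CU12,CHS19}. A clocked alternating polynomial-space machine is evaluated by a terminating deterministic recursive program. For $o=\top$, both answers are $1$ if the machine accepts and $0$ otherwise.\qed

\begin{corollary}\label{co:leak}
Suppose that $P$ has a finite expected number $\bar T$ of steps and that $\lambda=\QIFtwo(o)$ is finite. Then $\lambda$ can be computed within $2^{-j}$ in randomized time $2^{1.686N}\poly(|P|,j,\lambda,\log\bar T)$.
\end{corollary}
(Proof) Apply Theorem \ref{th:main} with precision $i=j+1,j+2,\ldots$ until $\tilde p(o)\ge2^{j+1-i}$. This happens by $i=\lceil\lambda\rceil+j+2$, and then $1\le p(o)/\tilde p(o)\le1+2^{-j-1}$.\qed
\medskip

By \eqref{eq:typical}, the dependence on $\lambda$ is harmless for typical observations. By Proposition \ref{pp:lower}, it cannot be removed unless (H2) fails. The method also goes below cubic time for explicitly given automata.

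\begin{corollary}
Consider a probabilistic pushdown automaton with $m$ control states and a fixed stack alphabet. Each move pops the top symbol or replaces it by two symbols, and the probabilities have a common denominator of $b$ bits. Suppose that, from each configuration with one stack symbol, the stack is emptied within $T$ steps with probability at least $1-2^{-j-2}$. Then the probabilities of emptying it in each state, from all these configurations, can be computed within $2^{-j}$ in randomized time $m^{\omega+\eps}\poly(b,j,\log T)$.
\end{corollary}
(Proof) Let $P_\gamma$ and $P_{\gamma,\gamma'\gamma''}$ be the $m\times m$ transition matrices. Use the equations $X_\gamma=\rho(P_\gamma+\sum P_{\gamma,\gamma'\gamma''}Y_{\gamma'\gamma''})$ and $Y_{\gamma'\gamma''}=X_{\gamma'}X_{\gamma''}$. Their Jacobian is $m^{\omega+\eps}$-fast. If $\delta=1/(2mt)$ is added to every equation, the iterates from $0$ keep row sums at most $1$ in $X$ and at most $1+m\delta$ in $Y$. So Lemma \ref{lm:newton} applies, and we argue as in Theorem \ref{th:main}, testing all rows of all $X_\gamma$.\qed

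\section{Product-based solution of linear equations}
We now prove Proposition \ref{pp:linear}. Here $\|\cdot\|$ is the spectral or Euclidean norm. We often use $\|A\|^2\le\|A\|_1\|A\|_\infty$. ``With high probability'' means with a failure probability $2^{-\poly(\beta)}$ small enough for all union bounds.

We describe the iterations as if their inner products were exact. Each iteration is a linear recurrence in which the operators applied, and all powers of the iteration matrix, have norm at most $2^{\poly(\beta)}$. So $\poly(\beta)$ extra bits in the inner products absorb the rounding errors. The iterations are nested to a depth that depends only on $\eps$, so all numbers have $O^*(1)$ bits.

\subsection{Compression}

\begin{lemma}\label{lm:compress}
There is an absolute constant $c_0$ with the following property. Let $R$ be a doubly stochastic $n\times n$ matrix, and let $2^{-\beta}\le\eta<1$. From $O^*(\eta^{-c_0})$ products of $R$ and $R\tp$ with vectors, and in further time $O^*(n\eta^{-c_0})$, one can construct $\tilde R$ such that $\|\tilde R-R\|\le\eta$ with high probability. Products with $\tilde R$ and $\tilde R\tp$ take time $O^*(n\eta^{-c_0})$.
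\end{lemma}
(Proof) \emph{Splitting by size.} Let $g=\lceil\log(2n/\eta)\rceil$. For $a=1,\frac12,\ldots,2^{-g}$, put
\[
\varphi_a(x)=\max\{0,\min(2x-a,\,2a-x)\}.
\]
This function is $2$-Lipschitz, is at most $a$, and vanishes outside $(a/2,2a)$. The sum $\sum_a\varphi_a(x)$ equals $x$ on $[2^{-g},1]$, and lies between $0$ and $x$ on $[0,2^{-g}]$. Applying $\varphi_a$ entrywise, we get $\|R-\sum_a\varphi_a(R)\|\le\eta/2$. So it suffices to approximate each $A=\varphi_a(R)$ within $\zeta=\eta/(2g+2)$. Since $0\le A\le R$, we have $\|A\|\le1$, and every row and column of $A$ has squared length at most $a$.

\emph{Sampling.} Let $\delta=c\zeta^5$ for a small constant $c>0$. Let $s=O^*(\delta^{-2})$ be a large enough integer, and put $\nu=\min(1,sa)$. Let $\Pi$ and $\Pi'$ be diagonal matrices whose diagonal entries are independently $\nu^{-1/2}$ with probability $\nu$, and $0$ otherwise. Put
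\[
C=A\Pi,\qquad D=\Pi'A,\qquad U=\Pi'A\Pi,\qquad \tilde A=CU\tp(UU\tp+\zeta^2I)^{-1}D .
\]
The matrix Bernstein inequality \cite{Tr12} concerns independent symmetric $d\times d$ matrices $Z_i$ with mean $0$, $\|Z_i\|\le L$ and $\|\sum\mathbb{E}Z_i^2\|\le v$. It states that $\Pr[\|\sum Z_i\|\ge\delta]\le2d\exp(-\delta^2/(2v+2L\delta/3))$. Suppose that $Y$ has at most $2n$ rows, $\|Y\|\le2$, and its columns $y_i$ have squared length at most $3a$. Then, with high probability,
\begin{equation}\label{eq:sample}
\|Y\Pi^2Y\tp-YY\tp\|\le\delta .
\end{equation}
This is trivial if $\nu=1$. Otherwise take $Z_i=(\Pi_{ii}^2-1)y_iy_i\tp$, $L=3/s$ and $v=12/s$.

First apply \eqref{eq:sample} to $A\tp$ and $\Pi'$. This gives $\|D\tp D-A\tp A\|\le\delta$. Every column of $D$ has squared length at most $2a$ with high probability: for $\nu<1$, that length is a sum of independent terms in $[0,a/s]$ with total mean at most $a$. Now fix $\Pi'$, and apply \eqref{eq:sample} to the matrix formed by stacking $A$ on $D$. We obtain
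\[
\|CU\tp-AD\tp\|\le\delta,\qquad\|UU\tp-DD\tp\|\le\delta,\qquad\|C\|,\|D\|,\|U\|\le2 .
\]
All the inverses below have norm at most $\zeta^{-2}$. Hence $\tilde A$ is within $O(\delta\zeta^{-4})$ of
\[
AD\tp(DD\tp+\zeta^2I)^{-1}D=A-\zeta^2A(D\tp D+\zeta^2I)^{-1}.
\]
Replacing $D\tp D$ by $A\tp A$ costs at most $\delta\zeta^{-2}$. By the singular value decomposition, $\|\zeta^2A(A\tp A+\zeta^2I)^{-1}\|\le\zeta/2$. So $\|\tilde A-A\|\le\zeta/2+O(\delta\zeta^{-4})$. The same bound holds if $C,D,U$ are changed by $O(\delta)$ in norm, and it is at most $\zeta$ for small $c$.

\emph{Recovering $C,D,U$.} Call an entry of $R$ \emph{large} if it is at least $a/4$. A row or column has at most $4/a$ large entries. By Chernoff bounds, with high probability, every row has at most $8\nu/a\le8s$ large entries in the sampled columns, and its other entries in these columns sum to at most $2\nu\le2sa$. The same holds with rows and columns exchanged.

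Distribute the sampled columns at random among $\lceil100s/\delta\rceil$ buckets. Fix a row $i$ and a sampled column $k$. By the union bound and Markov's inequality, with probability at least $1/2$ the other entries of row $i$ in the bucket of $k$ sum to at most $\delta a$. Repeat $O^*(1)$ times, so that with high probability every pair $(i,k)$ has such a good repetition.

For each bucket and each binary digit of the column index, split the bucket by that digit, and multiply $R$ by the indicator vectors of the two parts. For each row and bucket, choosing the heavier part at every digit spells an index. Keep it as a \emph{candidate} for the row if it is a sampled column. If $R_{ik}\ge a/2$, a good repetition makes $k$ a candidate for row $i$. Estimate each candidate entry by its least bucket total over all repetitions. With sufficiently precise products, the error is at most $2\delta a$.

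Apply $\varphi_a$ to these estimates, and use $0$ for the non-candidates. This gives the sampled columns of $A$ with error at most $4\delta a$ at large entries and no error elsewhere. The resulting errors in $C$ and $U$ have norms at most
\[
\nu^{-1/2}\,4\delta a\sqrt{(8\nu/a)(4/a)}=O(\delta)\quad\mbox{and}\quad\nu^{-1}\,4\delta a\,(8\nu/a)=O(\delta).
\]
We recover $D$ in the same way from $R\tp$. Each of the three matrices has at most $8sn$ nonzero entries. The matrix $UU\tp+\zeta^2I$ has eigenvalues between $\zeta^2$ and a constant, so its inverse is applied by $O^*(\zeta^{-2})$ Richardson steps. Let $\tilde R$ be the sum of the resulting operators over all $a$.\qed

\subsection{Well-conditioned equations}

\begin{lemma}\label{lm:chain}
Let $W$ be a doubly stochastic matrix of order at most $\tau$, and suppose that products with $W$ and $W\tp$ take time $O^*(\tau)$. For fixed $\eps>0$ and $2^{-\beta}\le\alpha\le1$, the vector $((1+\alpha)I-W)^{-1}b$ can be computed in time $O^*(\tau\alpha^{-\eps})$.
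\end{lemma}
(Proof) Let $h$ be a constant, $K=\lceil\alpha^{-1/h}\rceil+1$, and $\alpha_i=\max(\alpha,K^{-i})$ for $0\le i\le h$. The matrices $R_i=\alpha_i((1+\alpha_i)I-W)^{-1}$ are doubly stochastic. With $\gamma_i=1-\alpha_{i+1}/\alpha_i\le1-1/K$, they satisfy
\[
R_{i+1}=(1-\gamma_i)(I-\gamma_iR_i)^{-1}R_i .
\]
We build procedures for products with $R_i$ and $R_i\tp$, of cost $\tau_i$. The series $R_0=\sum_k2^{-k-1}W^k$ gives $\tau_0=O^*(\tau)$.

Given the procedures for $R_i$, apply Lemma \ref{lm:compress} once with $\eta=1/(4K)$, and store $\tilde R_i$. Then $\|\gamma_i\tilde R_i\|\le1-3/(4K)$. So $Q=(I-\gamma_i\tilde R_i)^{-1}$ has norm at most $4K/3$, and is applied by $O^*(K)$ products with $\tilde R_i$. Solve $(I-\gamma_iR_i)x=b'$ by
\[
x\gets x+Q\bigl(b'-(I-\gamma_iR_i)x\bigr).
\]
The iteration matrix is $\gamma_iQ(R_i-\tilde R_i)$, of norm at most $1/3$. Thus only $O^*(1)$ products with $R_i$ are needed, whatever $K$ is. The transpose is handled in the same way. Hence $\tau_{i+1}=O^*(\tau_i+\tau K^{c_0+1})$, and $\tau_i=O^*(\tau K^{c_0+1})$ for all $i\le h$. The $h$ compressions cost $O^*(\tau K^{2c_0+1})$ in total. Take $h\ge(2c_0+1)/\eps$.\qed

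\subsection{General case}
We first remove the dependence on the range of the weights. The idea of contracting heavy edges, one scale at a time, is from \cite[Appendix F]{CKP17}. We give a proof that accesses the graph only through products.

\begin{lemma}\label{lm:euler}
Let $w$ be a $\tau$-fast matrix with $w\one=w\tp\one$ whose graph is strongly connected, and let $L=\diag(w\one)-w$. For $b\perp\one$, the solution $L^+b\perp\one$ of $Lx=b$ can be computed in time $O^*(\tau n^\eps)$.
\end{lemma}
(Proof) \emph{A spanning tree.} Write $w=\sum_{i=1}^kc_iB_i$ with $c_1\ge\dots\ge c_k$. Grow an undirected forest as follows. For $i=1,\ldots,k$, add edges of $B_i$ between different components until none is left, and give each added edge $e$ the label $c_e=c_i$.

Products suffice for this, as in \cite{Se95,AGM12}. Color the components red or blue at random. For each rate $1,\frac12,\ldots$ down to $\frac1{2n}$, draw $O^*(1)$ samples of the blue vertices. Multiply $B_i$ and $B_i\tp$ by the indicator of each sample, and by that indicator weighted by the vertex numbers. This reveals a neighbor whenever exactly one is sampled. So, with high probability, each red component adjacent to a blue one finds an edge to it, and we add one such edge. The expected number of non-isolated components falls by a factor $3/4$ per round, so $O^*(1)$ rounds suffice.

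In the resulting tree, the ends of any edge of $B_i$ are joined by a path with labels at least $c_i$. For a tree edge $e=\{u,v\}$, let $\chi_e$ be the difference of the unit vectors at $u$ and $v$. Put
\[
\En(x)=x\tp Lx=\tfrac12\sum_{u,v}w_{uv}(x_u-x_v)^2,\qquad\mathcal T(x)=\sum_ec_e(\chi_e\tp x)^2 .
\]
The Cauchy--Schwarz inequality along tree paths gives
\begin{equation}\label{eq:tree}
\mathcal T(x)/2\le\En(x)\le kn^3\,\mathcal T(x).
\end{equation}

\emph{Two estimates.} The first is
\begin{equation}\label{eq:sector}
|y\tp Lx|\le2n\sqrt{\En(x)\En(y)} .
\end{equation}
For a simple cycle of unit weight through $u_0$, we have $y\tp Lx=\sum_{(u,v)}(y_u-y_{u_0})(x_u-x_v)$ and $(y_u-y_{u_0})^2\le2n\En(y)$, which gives \eqref{eq:sector}. In general, decompose $w$ into weighted simple cycles and apply Cauchy--Schwarz again.

The second is that, for tree edges $e$ and $f$,
\begin{equation}\label{eq:max}
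\|L^+\chi_e\|_\infty\le2/c_e,\qquad|\chi_f\tp L^+\chi_e|\le2/c_f .
\end{equation}
Let $x=L^+\chi_e$ with $e=\{u,v\}$. At every other vertex, $x$ is a weighted average of its values at the out-neighbors. So its extreme values are attained at $u$ and $v$. Their difference is $\chi_e\tp x=\En(x)\ge c_e(\chi_e\tp x)^2/2$, and is therefore at most $2/c_e$. This gives the first bound, since $x\perp\one$. The same argument for $L\tp$ and $f$ gives the second.

\emph{One scale.} Put $\Lambda=(56kn^8)^2$, and fix a label $c$. Contract the tree edges with labels at least $\Lambda c$, and let $S$ be the 0/1 matrix whose columns indicate the components. With $\mu=c/\Lambda$, define
\[
Z_c=S(S\tp LS+\mu I)^{-1}S\tp .
\]
An edge between different components belongs only to matrices $B_i$ with $c_i<\Lambda c$. So $I-S\tp LS/d$ is doubly stochastic for $d=kn^2\Lambda c$. We have $d/\mu=(kn)^{O(1)}$. Hence Lemma \ref{lm:chain}, with $\alpha=\mu/d$ and a smaller $\eps$, applies $Z_c$ in time $O^*(\tau n^\eps)$.

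Let $c_e=c$ and $x=L^+\chi_e$. Choose a vertex in each component, let $\xi$ list the values of $x$ at these vertices, and put $z=x-S\xi$. By \eqref{eq:max}, $\|\xi\|\le2\sqrt n/c$ and $\|z\|_\infty\le2n/(\Lambda c)$. A contracted edge $f$ contributes at most $4/c_f\le4/(\Lambda c)$ to $\mathcal T(z)$. Any other tree edge contributes at most $16n^2/(\Lambda c)$. By \eqref{eq:tree}, $\En(z)\le16kn^6/(\Lambda c)$.

Write $Z_c\chi_e=S(\xi+\psi)$. Then $(S\tp LS+\mu I)\psi=S\tp Lz-\mu\xi$. Multiplying by $\psi\tp$ and using \eqref{eq:sector}, we get
\[
\sqrt{\En(S\psi)+\mu\|\psi\|^2}\le2n\sqrt{\En(z)}+\sqrt\mu\,\|\xi\| .
\]
Since $Z_c\chi_e-x=S\psi-z$, it follows that
\begin{equation}\label{eq:scale}
\sqrt{\En(Z_c\chi_e-L^+\chi_e)}\le14n^4\sqrt{k/(\Lambda c)} .
\end{equation}

\emph{All scales.} Write $b=\sum_eb_e\chi_e$, and define $Zb=\sum_cZ_c\sum_{e:c_e=c}b_e\chi_e$. Let $x=L^+b$, and let $y$ indicate one side of the tree edge $e$. Then $|b_e|=|y\tp Lx|$ and $\mathcal T(y)=c_e$. So \eqref{eq:tree} and \eqref{eq:sector} give $|b_e|\le2n\sqrt{kn^3c_e\En(x)}$. Summing \eqref{eq:scale} with these coefficients gives
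\[
\sqrt{\En(Zb-x)}\le28kn^8\Lambda^{-1/2}\sqrt{\En(x)}=\tfrac12\sqrt{\En(x)} .
\]
Thus the iteration $x'\gets x'+Z(b-Lx')$ halves the error in the seminorm $\sqrt\En$. On $\one^\perp$, this seminorm is within a factor $2^{\poly(\beta)}$ of the Euclidean norm, by \eqref{eq:tree}. So $O^*(1)$ iterations, followed by subtraction of the mean, suffice.\qed

\subsubsection*{Proof of Proposition \ref{pp:linear}}
We follow the scaling scheme of \cite{AJSS19}. Let $M_\alpha=(1+\alpha)I-J$ and $v=M_0^{-1}\one$. Then $0\le M_\alpha^{-1}\le M_0^{-1}$, $\one\le v\le\kappa\one$ and $M_\alpha v\ge\alpha v$. So all powers of $\alpha M_\alpha^{-1}$ have row sums at most $\kappa$, as do all powers of $J$. Therefore the series
\begin{equation}\label{eq:series}
M_1^{-1}=\sum_{i\ge0}2^{-i-1}J^i,\qquad M_{\alpha/2}^{-1}=M_\alpha^{-1}\sum_{i\ge0}2^{-i}(\alpha M_\alpha^{-1})^i,
\end{equation}
and their transposes, may be cut after $O^*(1)$ terms.

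Call positive fixed-point vectors $l,r$ a \emph{scaling for $\alpha$} if $M_\alpha r>0$ and $M_\alpha\tp l>0$. Given a scaling, let $M=\diag(l)M_\alpha\diag(r)$. Take the graph with weights $\diag(l)J\diag(r)$. Add a vertex $0$, with edges $u\to0$ of weight $(M\one)_u>0$ and $0\to u$ of weight $(M\tp\one)_u>0$. This graph is strongly connected, and every vertex has equal in-weight and out-weight. Its Laplacian without the vertex $0$ is $M$. Its weight matrix is $O(\tau)$-fast: expand $l$ and $r$ into binary digits, and do the same for the new weights over a common denominator. To solve $Mx=b'$, extend $b'$ to a vector of sum zero, apply Lemma \ref{lm:euler}, and subtract the value at $0$. The reversed graph handles $M\tp$. So a scaling for $\alpha$ lets us apply $M_\alpha^{-1}$ and its transpose in time $O^*(\tau n^\eps)$, with no reference to earlier stages.

Approximations of $M_\alpha^{-1}\one$ and $(M_\alpha\tp)^{-1}\one$ whose residuals are at most $1/2$ in each entry form a scaling for $\alpha$. They need only $O(\log(n\kappa))$ bits per entry. Thus \eqref{eq:series} gives a scaling for $1$, and turns a scaling for $\alpha$ into one for $\alpha/2$. After $O(\beta)$ stages we reach $\alpha\le1/(2\kappa)$. Then $\|\alpha M_\alpha^{-1}\|_\infty\le1/2$, and $O^*(1)$ terms of
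\[
M_0^{-1}b=M_\alpha^{-1}\sum_{i\ge0}(\alpha M_\alpha^{-1})^ib
\]
give the answer.\qed

\section{Conclusion}
For almost surely terminating recursive Boolean programs, the output probabilities can be approximated in randomized time $2^{1.686N}\poly(|P|,j,\log T)$, although their equations may have about $4^N$ terms. The gap between EXPTIME and EXPSPACE in \cite{CHS19} closes for CompQIF1, and for CompQIF2 when $T$ is at most doubly exponential. The hidden polynomials are large, and the algorithm has not been implemented.

Three questions are not settled here: (1) whether CompQIF2 is in EXPTIME with no bound on $T$, (2) where its exponent lies between $2\omega/3$ and $(1+\omega)/2$, and (3) whether CompQIF1 also has an exponent below $2$.

\end{document}
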